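\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\prog}[1]{\texttt{#1}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\eps}{\epsilon}

\title{Nearly Tight Mistake Bounds for Adaptive Recursive Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single adaptive recursive function learns which of $A$ actions to take in each of $N$ contexts from the costs of its own calls. Bauer, Erwig, Fern, and Pinto state that if contexts descend, costs are call-invariant, and each best action leads by $\eps$, then with probability $1-\delta$ only $O(NA\eps^{-2}\log(NA/\delta))$ runs are suboptimal. We show that no learner achieves this bound on all such programs, and we determine what replaces it.

Suppose that costs lie in $[0,1]$, that $\eps$ and the order of the contexts are known, and that call-invariance holds conditionally on the learner's history. For programs with optimal substructure and $\delta\le 1/4$, the best worst-case number of mistakes is
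\[
\exp\sqrt{2N\ln A\,\ln(1/\eps)}
\]
up to factors polynomial in $N$, $A$, $1/\eps$, and $\log(1/\delta)$. The lower bound already holds for linear recursion with costs that add up like running times. The upper bound is attained by a learner that tests blocks of contexts jointly.
\end{abstract}

\section{Introduction}

A recursive program often has several ways to handle each subproblem, and the programmer may not know which is fastest. A sorting function, for example, can split its list or switch to insertion sort. It is natural to let the program time the alternatives and settle the small cases first, so that the larger cases can be judged on top of them.

As a second example, consider a solver whose choices affect the form of the result it returns. A poor choice may cost nothing at first and cause extra work only when a caller has to clean up the result. Moreover, the depth of the recursion depends on the data, so the small cases may hardly ever come up. We can still hope to learn from the bottom up, but it is no longer clear how long this takes.

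Bauer, Erwig, Fern, and Pinto \cite{ABP} study this question in their work on adaptation-based programming. They introduce \emph{single adaptive recursive functions} (SARFs), together with a bottom-up learner called the \emph{principled adaptive}. Their convergence theorem assumes that the $N$ contexts descend along the recursion, that the cost of a call does not depend on how it was reached, and that the best of the $A$ actions in each context leads by $\eps$. It asserts that, for any threshold $t>4\eps^{-2}\ln(NA/\delta)$, at most $tNA$ runs are suboptimal with probability at least $1-\delta$.

In this paper we ask for the best bound that any learner can achieve under these assumptions. The answer is superpolynomial in $N$, so the theorem cannot be repaired by changing the threshold or the learner. Yet when one table of actions is best for every call, a property known as \emph{optimal substructure}, the answer is far smaller than the number $A^N$ of tables.

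Section~\ref{sec:model} makes the model precise. Costs lie in $[0,1]$, the learner knows $\eps$ and the order of the contexts, call-invariance is conditional on the history, and $\delta\le1/4$. With $\Phi=\exp\sqrt{2N\ln A\,\ln(1/\eps)}$, we contribute the following.

\begin{enumerate}[(1)]
\item A family of linearly recursive programs with optimal substructure on which every learner needs $\Phi/\mathrm{poly}(N,A,1/\eps)$ mistakes in the worst case.
\item A learner that makes at most $\Phi\cdot\mathrm{poly}(N,A,1/\eps,\log(1/\delta))$ mistakes, with probability $1-\delta$, on every program with optimal substructure. The two bounds agree even in the constant of the exponent.
\item A proof that, for programs with a fixed number $d\ge2$ of known levels, the worst-case exponent of $1/\eps$ is $d+1$ rather than $2$.
\item A proof that, without optimal substructure, learning the bottom-up table takes $\eps^{-N}$ mistakes in the worst case, again up to polynomial factors.
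\end{enumerate}

After the definitions, Section~\ref{sec:model} locates the step at which the original argument fails. Section~\ref{sec:lower} constructs the hard programs, and Section~\ref{sec:upper} defines and analyzes the new learner. In Section~\ref{sec:optimal} we tune both constructions so that they meet. Section~\ref{sec:related} compares the results with earlier work, and Section~\ref{sec:concl} lists what remains open.

\section{Adaptive Recursive Functions}
\label{sec:model}

We first describe how a program interacts with its learner and what the learner is expected to achieve. Throughout, $N\ge1$, $A\ge2$, $0<\eps<1$, and $0<\delta\le1/4$.

\subsection{Programs and Adaptives}

A \emph{program} is a terminating, sequential, recursive function together with an input distribution. It is run on an infinite sequence of independent inputs. Every argument determines a \emph{context} in $\{1,\dots,N\}$. On entry, a call announces its context and receives an \emph{action} in $\{1,\dots,A\}$. It then computes, possibly making recursive calls and using their results. On return, it reports a \emph{cost} in $[0,1]$, which is a function of the computation performed during the call. Any random bits are treated as part of the argument.

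An \emph{adaptive} is any procedure, possibly randomized, that chooses the actions. It sees all entries with their contexts and all returns with their costs, and it remembers its own actions. It may depend on $N$, $A$, $\eps$, and $\delta$.

A \emph{table} $\pi$ maps contexts to actions. We write $\cost(x,\pi)$ for the cost of a call on $x$ when this call and all calls nested in it follow $\pi$. We make the two assumptions of \cite{ABP}, in the following form.

\begin{itemize}
\item \emph{Descending contexts.} Every call nested in a call with context $c$ has a context smaller than $c$.
\item \emph{Call-invariant costs.} There are numbers $Q(c,\pi)\in[0,1]$, depending only on $c$ and $\pi(1),\dots,\pi(c)$, with the following property. Under any adaptive, whenever a call is entered with context $c$ and argument $X$,
\begin{equation}\label{eq:inv}
E[\cost(X,\pi)\mid H]=Q(c,\pi)\qquad\text{for every table }\pi .
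\end{equation}
Here $H$ consists of the inputs of the earlier runs and everything the adaptive has seen, up to and including this entry.
\end{itemize}

In \cite{ABP} call-invariance is stated informally, for the distribution of the cost. Equation~\eqref{eq:inv} constrains only the mean, and it spells out the conditioning that a concentration bound needs. Our hard programs satisfy a much stronger condition: the conditional distribution of the argument $X$ itself depends only on $c$. The lower bounds therefore do not hinge on this choice of formalization.

\subsection{Optimality and Mistakes}

The \emph{bottom-up table} $\pi^*$ is defined for $c=1,2,\dots,N$ in turn. Let $Q^*(c,a)$ be the value of $Q(c,\cdot)$ on a table that takes $a$ at $c$ and follows $\pi^*$ below $c$, and let $\pi^*(c)$ minimize $Q^*(c,\cdot)$. The program has \emph{gap} $\eps$ if
\begin{equation}\label{eq:gap}
Q^*(c,a)\ge Q^*(c,\pi^*(c))+\eps\qquad\text{for all $c$ and all }a\ne\pi^*(c).
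\end{equation}
This is the gap used in the proof in \cite{ABP}. A run is a \emph{mistake} if some call in it departs from $\pi^*$.

Since a cost can be any function of the computation, the best action for a callee need not be best for its caller. A program has \emph{optimal substructure} if there is no such conflict, that is, if
\begin{equation}\label{eq:sub}
Q(c,\pi)\ge Q^*(c,\pi(c))\qquad\text{for all $c$ and $\pi$.}
\end{equation}
In this case $\pi^*$ minimizes the expected cost of every call, and hence of a whole run, among all tables. This is the situation that bottom-up learning is designed for, and it is our main case.

We write $M(N,A,\eps,\delta)$ for the least $m$ with the following property: some adaptive, on every program with gap $\eps$ and optimal substructure, makes at most $m$ mistakes in total with probability at least $1-\delta$.

\subsection{The Principled Adaptive}

The principled adaptive calls a context \emph{stable} once it has recorded $t$ costs for each action. Until then it takes the first action with fewer than $t$ records, and afterwards it takes the action with the least average. It discards the cost of any call that involved an unstable lower context.

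The proof sketch in \cite{ABP} treats the recorded costs as unbiased samples. They need not be, because the input can influence both the cost and whether it is discarded.

For example, take two contexts and two actions. In context $1$ the actions cost $0$ and $1$. In context $2$, the first action calls context $1$ and costs $1$ with probability $1/4$, and otherwise it makes no call and costs $0$. The second action makes no call and costs $1/8$. Every run starts in context $2$, where the second action is optimal. The program has gap $1/8$ and optimal substructure.

The expected number of recursing runs before the $t$-th non-recursing run is $t/3$. By Markov's inequality, there are fewer than $2t$ of them with probability at least $5/6$. In that event context $1$ is still unstable, all $t$ records of the first action are $0$, and the wrong action is eventually taken forever. This happens for every $t$.

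No such selection occurs if the contexts entered by a call are determined by its own context and the actions taken, as in merge sort with the exact length as context. Our lower bounds do not concern that case. In general, one might try to remove the bias by waiting for the lower contexts to stabilize. The next section shows that every remedy is expensive.

\section{Programs That Are Hard to Learn}
\label{sec:lower}

The idea is to leave the adaptive only two ways to learn anything. It can wait for an input that reaches the bottom of the recursion, or it can guess all the actions of a group of contexts at once. Groups that are reached less often can be smaller, because the adaptive gets fewer guesses at them.

\subsection{Chains of Locks}

We cut the contexts into nonempty intervals $B_0,\dots,B_{L-1}$, called \emph{blocks}, where $B_0$ holds the highest contexts and $B_{L-1}$ the lowest. Let $k_j=|B_j|$, and let $b(c)$ be the index of the block containing $c$.

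The input is a number $r\in\{0,\dots,L\}$ with $\Pr[r\ge j]=\eps^j$ for $0\le j\le L$. A run starts in context $N$ and descends, one context at a time, through all blocks of index at most $r$. For a secret table $\theta$, the program $P_\theta$ is the following function.

\begin{verbatim}
  data Status = Clean | Flawed | Repaired deriving Eq

  lock r c = withAction c $ \a -> do
    s <- if c > 1 && b (c-1) <= r then lock r (c-1) else return Clean
    let s' = if s == Clean && a /= theta c then Flawed else s
    if s' == Flawed && b c < r then work >> return Repaired
                               else return s'
\end{verbatim}

Here \prog{withAction} obtains an action for the context and runs the body. It reports as the cost the number of times \prog{work} was executed during the call, including nested calls. Costs thus add up in the way running times do. A wrong action leaves a flaw in the result, and the first call outside block $r$ that holds a flawed result repairs it. The cost of the call with context $c$ is therefore
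\begin{equation}\label{eq:lock}
\begin{cases}
1&\text{if $b(c)<r$ and this call or a nested call departs from $\theta$,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}\label{lem:valid}
The program $P_\theta$ has descending contexts, call-invariant costs, gap $\eps$, and optimal substructure. Its bottom-up table is $\theta$.
\end{lemma}

\begin{proof}
Contexts descend by construction. When context $c$ is entered, no call of the current run has returned, and the history reveals only that $r\ge b(c)$. So the conditional distribution of the argument $(r,c)$ depends only on $c$, which gives \eqref{eq:inv}. Under this distribution, $r>b(c)$ has probability $\eps$.

By \eqref{eq:lock}, $Q(c,\theta)=0$, and $Q(c,\pi)=\eps$ whenever $\pi(c)\ne\theta(c)$. Induction on $c$ gives $\pi^*=\theta$, with $Q^*(c,a)$ equal to $0$ for $a=\theta(c)$ and to $\eps$ otherwise. Both \eqref{eq:gap} and \eqref{eq:sub} follow.
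\end{proof}

\subsection{A Lower Bound for All Adaptives}

We compare $P_\theta$ with a reference program that contains no secret. The comparison will be used three times, so we state it for an arbitrary family.

\begin{lemma}\label{lem:couple}
Let $\theta$ be a random table whose entry $\theta(N)$ is uniform. Let $G_\theta$ and $G$ be programs with a common input distribution, where $G$ does not depend on $\theta$. Suppose that on each input they make the same calls regardless of the actions, starting in context $N$.

Run an adaptive $T$ times on $G$, independently of $\theta$. Let $F$ be the event that $G_\theta$ would report some different cost for the same inputs and actions. Then on $G_\theta$, with probability at least $1/2-\Pr[F]$, the adaptive departs from $\theta(N)$ in context $N$ in at least $T/2$ of the first $T$ runs. Both probabilities include the choice of $\theta$.
\end{lemma}

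\begin{proof}
On $G$, at most one action is taken in context $N$ in more than $T/2$ runs. Since $\theta(N)$ is uniform and independent of these runs, it equals such an action with probability at most $1/A\le1/2$. Now run the adaptive on $G_\theta$ with the same inputs and the same internal randomness. Outside $F$ the two executions coincide, by induction on the entries and returns.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix any blocks, and let $p=\eps^L+\sum_{j=1}^{L-1}\eps^jA^{-k_j}$. For every adaptive there is a table $\theta$ such that, with probability greater than $1/4$, the adaptive makes at least $1/(8p)-1$ mistakes on $P_\theta$.
\end{theorem}

\begin{proof}
Let $\theta$ be uniform over all tables. Let $G$ make the same calls as $P_\theta$, but report cost $1$ if $b(c)<r$ and cost $0$ otherwise, whatever the actions are.

Consider one run on $G$. If $r=0$, both programs report only zeros. If $1\le r<L$ and some action in $B_r$ departs from $\theta$, then \eqref{eq:lock} again agrees with $G$ on every call. So the costs can differ only if $r=L$, or if $1\le r<L$ and all $k_r$ actions in $B_r$ agree with $\theta$. The runs on $G$ are independent of $\theta$, so this has probability at most $p$ in each run.

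Let $T$ be the largest integer strictly below $1/(4p)$. Then $\Pr[F]\le Tp<1/4$. By Lemmas~\ref{lem:valid} and~\ref{lem:couple}, there are at least $T/2\ge1/(8p)-1$ mistakes with probability greater than $1/4$. This holds on average over $\theta$, and hence for some $\theta$.
\end{proof}

The mistakes counted here are wrong actions in the outermost call. Each of them gives its run expected cost $\eps$, whereas the optimum is $0$. The bound therefore also holds if we count only runs whose actions have suboptimal expected cost.

Showing the adaptive the arguments and results would not avoid the mistakes either. Let \prog{lock} return the list of actions taken, from which each caller recomputes the status. The costs are unchanged, arguments and results now depend only on the input and the actions, and the proof of Theorem~\ref{thm:lower} applies as it stands.

As a concrete example, take $A=2$, $\eps=1/2$, $L=45$, $k_0=1$, and $k_j=45-j$ for $j\ge1$. Then $N=991$ and $p=45\cdot2^{-45}$. For $\delta=0.01$ the theorem of \cite{ABP} promises fewer than $4\cdot10^5$ mistakes. In fact every adaptive, on one of these programs, makes more than $9\cdot10^{10}$ mistakes with probability greater than $1/4$.

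\section{Blockwise Adaptation}
\label{sec:upper}

We now show that waiting and guessing, suitably combined, are enough for every program with optimal substructure. A context tries all assignments of actions to itself and the contexts below it in its block. If these trials seldom meet an unstable context in a lower block, then they determine the best action. If they often meet one, then they supply trials to the lower blocks at a guaranteed rate.

\subsection{Defining the Adaptive}

The \emph{blockwise adaptive} is parameterized by blocks $B_0,\dots,B_{L-1}$, ordered as before. These are now chosen by the learner and need not reflect any structure in the program.

The \emph{window} of a context $c$ consists of $c$ and the smaller contexts in its block. We may omit any of these that is known never to occur inside a call with context $c$. A \emph{plan} for $c$ assigns an action to each context in its window. Let $K_j$ be the total number of plans for the contexts in $B_j$, and let $K=\sum_jK_j$. We set
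\begin{equation}\label{eq:param}
\eta=\frac{\eps}{4L},\qquad q=\eps-2\eta,\qquad
t=\left\lceil\frac{1}{2\eta^2}\ln\frac{2K}{\eta^2\delta}\right\rceil .
\end{equation}

For each plan $\sigma$ the adaptive stores a number of trials $n_\sigma$, a number of escapes $u_\sigma$, and a total cost $z_\sigma$, all initially $0$. The plan is \emph{settled} if $n_\sigma\ge t$ and $u_\sigma\le qn_\sigma$. All contexts start out \emph{unstable}. To \emph{open a trial} at a call means to select the first unsettled plan for its context. At most one trial is open at a time, and the rules are as follows.

\begin{enumerate}[(1)]
\item \emph{Start.} On entering the first call of a run that has an unstable context, open a trial there.
\item \emph{Escape.} Suppose that a trial with plan $\sigma$ is open, and a call is entered whose context is unstable and lies in a lower block. Close the trial, add $1$ to both $n_\sigma$ and $u_\sigma$, and open a trial at the new call.
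\item \emph{Act.} After applying (1) and (2), choose the action for the entered context $c$. Follow the plan of the open trial if there is one and it covers $c$. Otherwise take the stored action of $c$ if $c$ is stable, and action $1$ if it is not.
\item \emph{Finish.} Suppose that the call of the open trial returns, and let $\sigma$ be its plan. Close the trial, add $1$ to $n_\sigma$, and add the reported cost to $z_\sigma$. No further trial is opened in this run.
\item \emph{Stabilize.} At the end of a run, each unstable context $c$ whose plans are all settled becomes stable. It permanently stores the action $\sigma(c)$ of a plan $\sigma$ for $c$ that minimizes $z_\sigma/n_\sigma$.
\end{enumerate}

The trials of one run lie in successively lower blocks, and all but the last of them escape. In particular, a context has at most one trial per run, so rule (5) ensures that an unsettled plan exists whenever one is needed.

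Unlike the principled adaptive, this adaptive counts the calls that meet unstable lower blocks. It charges them cost $0$ and accepts an estimate only when they are too few to change the decision.

\subsection{Convergence}

We first bound the number of runs that contain a trial. This bound holds in every execution.

\begin{lemma}\label{lem:count}
At most $2t\sum_{j=0}^{L-1}K_j\eps^{-j}$ runs contain a trial.
\end{lemma}

\begin{proof}
Consider the state after any finite number of runs. A plan $\sigma$ with $n_\sigma>0$ was unsettled before its last trial, so $n_\sigma-1<t$ or $q(n_\sigma-1)<u_\sigma$. In both cases, and also when $n_\sigma=0$, we have $n_\sigma\le t+u_\sigma/q$. Let $S_j$ be the number of trials in $B_j$, and let $E_j$ be the number of those that escaped. Summing over plans gives
\[
S_j\le tK_j+E_j/q .
\]

Let $R_j$ be the number of runs with a trial in $B_j\cup\dots\cup B_{L-1}$, and let $R_L=0$. A run has at most one trial in $B_j$, and that trial escapes exactly when the run also has a trial in a lower block. Hence $E_j\le R_{j+1}$ and
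\[
R_j=R_{j+1}+S_j-E_j\le tK_j+R_{j+1}+(1/q-1)E_j\le tK_j+R_{j+1}/q .
\]
It follows that $R_0\le t\sum_jK_jq^{-j}$. Finally, $q^j=\eps^j(1-\frac1{2L})^j\ge\eps^j/2$ for $j\le L$, by Bernoulli's inequality.
\end{proof}

It remains to show that the stored actions are right. To avoid the selection bias of Section~\ref{sec:model}, we apply the concentration bound to the costs that all trials, including the escaped ones, would have had if the lower blocks had followed $\pi^*$.

\begin{theorem}\label{thm:upper}
Consider a program with descending contexts, call-invariant costs, and gap $\eps$. Suppose that it has optimal substructure, or that every window is a single context. Then, with probability at least $1-\delta$, the blockwise adaptive makes at most $2t\sum_{j=0}^{L-1}K_j\eps^{-j}$ mistakes.
\end{theorem}

\begin{proof}
Fix a plan $\sigma$ for a context $c$. Let $\bar\sigma$ be the table that follows $\sigma$ on the window and $\pi^*$ elsewhere, and put $\mu_\sigma=Q(c,\bar\sigma)$. If the $i$-th trial of $\sigma$ is opened at a call with argument $X_i$, let $Y_i=\cost(X_i,\bar\sigma)$. If there is no $i$-th trial, let $Y_i=\mu_\sigma$.

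The decision to open a trial is determined by the history $H$ in \eqref{eq:inv}. So are the earlier values $Y_1,\dots,Y_{i-1}$, because they come from earlier runs. Therefore $E[Y_i\mid Y_1,\dots,Y_{i-1}]=\mu_\sigma$. We apply the Azuma--Hoeffding inequality\footnote{If $Y_1,\dots,Y_n\in[0,1]$ and $E[Y_i\mid Y_1,\dots,Y_{i-1}]=\mu$ for all $i$, then $\Pr[\,|\frac1n\sum_iY_i-\mu|\ge\eta\,]\le2e^{-2n\eta^2}$ \cite{Azuma,Hoeffding}.} and take a union bound. The probability that
\begin{equation}\label{eq:good}
\Bigl|\frac1n\sum_{i=1}^nY_i-\mu_\sigma\Bigr|<\eta\qquad\text{for all plans $\sigma$ and all }n\ge t
\end{equation}
fails is at most
\[
\frac{2Ke^{-2t\eta^2}}{1-e^{-2\eta^2}}\le\frac{2K}{\eta^2}\,e^{-2t\eta^2}\le\delta .
\]

Assume \eqref{eq:good}. We show by induction over the runs that every stored action agrees with $\pi^*$. Suppose that $c$ becomes stable at the end of some run, and let $\sigma$ be a plan for $c$.

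In a trial of $\sigma$ that did not escape, every nested call either followed $\sigma$ or had a stable context in a lower block. By the induction hypothesis, the whole call followed $\bar\sigma$, so the trial added its value $Y_i$ to $z_\sigma$. An escaped trial added $0$ in place of $Y_i\in[0,1]$. Since $\sigma$ is settled, there were at least $t$ trials, and at most a fraction $q$ of them escaped. With \eqref{eq:good} we obtain
\[
\mu_\sigma-\eta-q<z_\sigma/n_\sigma<\mu_\sigma+\eta .
\]

Put $v=Q^*(c,\pi^*(c))$. The plan that agrees with $\pi^*$ has $\mu_\sigma=v$, so its average is below $v+\eta$. Now let $\sigma(c)\ne\pi^*(c)$. We have $\mu_\sigma\ge Q^*(c,\sigma(c))$, either by \eqref{eq:sub} or, for a window of one context, by the definition of $Q^*$. By \eqref{eq:gap}, the average of $\sigma$ exceeds $v+\eps-\eta-q=v+\eta$. Thus $c$ stores $\pi^*(c)$, which completes the induction.

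A run without a trial meets only stable contexts and takes their stored actions, so it is not a mistake. Lemma~\ref{lem:count} bounds the number of the other runs.
\end{proof}

\section{Optimality of the Bounds}
\label{sec:optimal}

Theorems~\ref{thm:lower} and~\ref{thm:upper} are governed by the same quantities $A^{k_j}\eps^{-j}$. Each is the number of assignments to a block, multiplied by the number of runs needed to reach that block once. The lower bound depends on the smallest of them and the upper bound on the largest, so both sides do best by making them equal. The block sizes then decrease linearly, and summing them produces the square root.

\subsection{Programs with Optimal Substructure}

We use the abbreviations
\[
\alpha=\ln A,\qquad\beta=\ln(1/\eps),\qquad\lambda=\sqrt{2N\alpha\beta},\qquad
\Phi=e^\lambda,\qquad\ell=\min\{N,\lceil\lambda/\beta\rceil\}.
\]

\begin{theorem}\label{thm:main}
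Let $N\ge1$, $A\ge2$, $0<\eps<1$, and $0<\delta\le1/4$, and put $U=\ell^3A\eps^{-2}\Phi$. Then
\[
\frac{\eps\,\Phi}{8A\ell}-1\;\le\;M(N,A,\eps,\delta)\;\le\;36\,U\ln\frac{64\,U}{\delta}.
\]
In particular, for fixed $A$, $\eps$, and $\delta$, and $N\to\infty$,
\[
\ln M(N,A,\eps,\delta)=\sqrt{2N\ln A\,\ln(1/\eps)}+O(\log N).
\]
\end{theorem}

\begin{proof}
For the lower bound, let $L=\lfloor(\lambda-\alpha)/\beta\rfloor$, so that $\eps^{-L}>\eps\Phi/A$. If $L\le0$, the claimed bound is negative and there is nothing to prove. Otherwise put $k_j=\lceil(L-j)\beta/\alpha\rceil$ for $1\le j<L$. These sizes fit, because
\[
1+\sum_{j=1}^{L-1}k_j\le\frac{\beta L^2}{2\alpha}+L\le\frac{(L\beta+\alpha)^2}{2\alpha\beta}\le\frac{\lambda^2}{2\alpha\beta}=N .
\]
The remaining contexts form $B_0$. All blocks are nonempty and $L\le\lambda/\beta$, so $L\le\ell$.

Since $\eps^jA^{-k_j}\le\eps^L$ for $1\le j<L$, Theorem~\ref{thm:lower} applies with $p\le\ell\eps^L$. Every adaptive thus makes at least $\eps\Phi/(8A\ell)-1$ mistakes on some $P_\theta$ with probability greater than $\delta$. By Lemma~\ref{lem:valid}, this program belongs to the class that defines $M$.

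For the upper bound, consider the sizes $\lceil(\lambda-j\beta)/\alpha\rceil$ for integers $0\le j<\lambda/\beta$. Their sum is at least
\[
\int_0^{\lambda/\beta}\frac{\lambda-x\beta}{\alpha}\,dx=N .
\]
We fill blocks of these sizes from the top until the contexts run out, truncating the last block if necessary. This gives $L\le\ell$ blocks with $A^{k_j}\le A\Phi\eps^j$, and so
\[
K_j\le A+A^2+\dots+A^{k_j}\le2A\Phi\eps^j .
\]
By Theorem~\ref{thm:upper}, $M\le4t\ell A\Phi$. Substituting $K\le2\ell A\Phi$ in \eqref{eq:param} gives $t\le9\ell^2\eps^{-2}\ln(64U/\delta)$, which proves the upper bound.

For fixed $A$, $\eps$, and $\delta$, both $\ell$ and $\ln U$ are $O(\sqrt N)$. The two bounds are then $\Omega(\Phi/\sqrt N)$ and $O(N^2\Phi)$.
\end{proof}

\subsection{Shallow Recursion}

The function \prog{lock} can recurse to depth $N$. With branching, a similar obstacle appears at constant depth, where it affects the dependence on the gap. We say that a program has \emph{$d$ levels} if its contexts are cut into $d$ blocks, known to the adaptive, such that every nested call lies in a lower block than its caller.

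\begin{theorem}\label{thm:shallow}
Fix $d\ge2$, $A\ge2$, and $0<\delta\le1/4$, and let $\eps$ be sufficiently small. On programs with $d$ levels and gap $\eps$, the blockwise adaptive makes $O(N\eps^{-(d+1)}\ln(N/\eps))$ mistakes with probability at least $1-\delta$.

Conversely, there is a family of such programs, with optimal substructure and $N=O(\ln(1/\eps))$, for which the following holds. Every adaptive makes $\Omega(\eps^{-(d+1)}/\ln^{d-1}(1/\eps))$ mistakes on some member of the family with probability greater than $1/4$.
\end{theorem}

\begin{proof}
For the upper bound, use the levels as blocks, with windows of one context. Then $K=NA$, and Theorem~\ref{thm:upper} gives at most $2tNA\eps^{-(d-1)}$ mistakes, where $t=O(\eps^{-2}\ln(N/\eps))$.

For the lower bound, let $k=\lceil(d+1)\beta/\alpha\rceil$, so that $A^{-k}\le\eps^{d+1}$. We may assume $\eps\le1/4$ and $k\eps\le1/2$. The top level consists of context $N$, where each run starts, and every other level has $k$ contexts. Each call has its own independent random bits.

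Let $\theta$ be a table. With probability $\eps$, a call above the bottom level recurses and calls each context of the next level once. It costs $1$ if it recursed and either its own action or the action of a direct callee departs from $\theta$. Otherwise it costs $0$. A bottom-level call has a cost in $\{0,1\}$, with mean $1/2$ if its action agrees with $\theta$ and mean $1/2+\eps$ if not.

Call this program $J_\theta$. It is call-invariant because the random bits of each call are fresh. In each context, $\theta$ attains the least possible expected cost, and every table with a wrong action there costs exactly $\eps$ more. Hence $\pi^*=\theta$, and \eqref{eq:gap} and \eqref{eq:sub} hold.

Obtain $G_\theta$ from $J_\theta$ by making all bottom-level costs fair coins. Obtain $G$ from $G_\theta$ by letting every call that recurses cost $1$. Let $\theta$ be uniform and
\[
T=\bigl\lfloor\eps^{-(d+1)}/(200\,k^{d-1})\bigr\rfloor .
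\]
The costs of $G_\theta$ and $G$ differ only if all $k$ direct callees of some call agree with $\theta$. The expected number of recursing calls per run is $\sum_{j=0}^{d-2}\eps(k\eps)^j\le1$. So in Lemma~\ref{lem:couple} we have $\Pr[F]\le TA^{-k}\le1/200$.

Next fix $\theta$, and compare what the adaptive sees in $T$ runs of $G_\theta$ and of $J_\theta$. Given the past, only bottom-level costs have different distributions. Each contributes at most $-\frac12\ln(1-4\eps^2)\le4\eps^2$ to the relative entropy, and there are $T(k\eps)^{d-1}$ of them in expectation. By the chain rule, the relative entropy is at most $1/50$. By Pinsker's inequality, the total variation distance is at most $\sqrt{(1/50)/2}=1/10$.

Averaging over $\theta$, the adaptive makes at least $T/2$ mistakes on $J_\theta$ with probability at least $1/2-1/200-1/10>1/4$. The same then holds for some fixed $\theta$.
\end{proof}

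\subsection{Programs without Optimal Substructure}

Optimal substructure is not among the assumptions listed in \cite{ABP}. One can therefore also read the convergence theorem as a claim about learning the bottom-up table of an arbitrary program. Let $M'$ be defined like $M$, but without requiring \eqref{eq:sub}.

\begin{theorem}\label{thm:general}
Let $0<\delta\le1/4$, and let $t$ be given by \eqref{eq:param} with $L=N$ and $K=NA$. Then
\[
\eps^{-N}/8-1\;\le\;M'(N,A,\eps,\delta)\;\le\;2tNA\,\eps^{-(N-1)} .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with one context per block.

For the lower bound, use the inputs and calls of \prog{lock}, again with one context per block. Let $a_c$ denote the action taken in context $c$, and let $a_0$ be a secret, uniformly chosen action. The call with context $c$ costs $1$ if $b(c)<r$ and $a_c\ne a_{c-1}$, and it costs $0$ otherwise. Call-invariance holds as in Lemma~\ref{lem:valid}. The gap is $\eps$, and the bottom-up table $\theta$ takes $a_0$ everywhere.

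Let $G$ be the same program with the secret replaced by action $1$. The costs can differ only when $r=N$, which has probability $\eps^N$ per run. Lemma~\ref{lem:couple}, with $T$ the largest integer strictly below $\eps^{-N}/4$, gives the claim.
\end{proof}

In this last example a mistake need not raise the expected cost of a run, since for $N\ge2$ every constant table gives the outermost call cost $0$. Theorem~\ref{thm:general} thus concerns only the identification of $\pi^*$. In Theorems~\ref{thm:main} and~\ref{thm:shallow}, every mistake counted by the lower bound loses $\eps$ in expected cost.

\section{Related Work}
\label{sec:related}

SARFs, the two assumptions on them, and the idea of freezing stable contexts are due to Bauer et al.\ \cite{ABP}. Their sorting example follows Lagoudakis and Littman \cite{LL}, who treated recursive algorithm selection as a reinforcement learning problem. We know of no earlier lower bound for SARFs.

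The difference between the bottom-up table and a globally best table corresponds to Dietterich's distinction between recursive and hierarchical optimality \cite{Dietterich}. Andre and Russell \cite{AR} account explicitly for the effect that a choice has after its subroutine returns. Theorem~\ref{thm:main} shows that such effects make learning hard even when the bottom-up table is globally best.

Hahn et al.\ \cite{Hahn} study recursive Markov decision processes, in which the exits of a component play the role of return values. They prove learnability under properness assumptions, and efficient learnability for single-exit processes with a bounded expected termination time. Their learner observes the nodes of a finite model. The function \prog{lock} has three exits that the adaptive does not see, and its variant with visible results has exponentially many.

The closest lower bound is that of Wang, Wang, and Kakade \cite{WWK}, which builds on work by Weisz, Amortila, and Szepesv\'ari \cite{WAS}. It shows that a constant gap does not make online learning tractable when the optimal action values are linear in given features. We take two ideas from it: a process that stops with constant probability at each stage, and the comparison with a reference process in which the learner must either guess the secret or survive to the end. That construction uses exponentially many actions. Hiding a secret in a sequence of actions is also a standard device; see, for example, Krishnamurthy, Agarwal, and Langford \cite{KAL}. What we add is a chain of such locks that is hard with only two actions, while every context keeps its gap and every table has call-invariant costs. We also determine the resulting rate from both sides.

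Call-invariance resembles the assumption that the action values of all policies are linear in given features. Under that assumption Weisz, Gy\"orgy, and Szepesv\'ari \cite{WGS} obtain polynomial sample complexity. There is no conflict with our lower bound. An action value includes all later costs, whereas the cost of a call leaves out the work that its result causes in its callers.

The blockwise adaptive borrows from two classical algorithms. The principle that a policy is either evaluated accurately or often escapes to unknown states comes from the $E^3$ algorithm of Kearns and Singh \cite{KS}. Giving escapes the most favorable cost is the optimism of R-max \cite{BT}. The parts specific to this paper are the plans over blocks of decreasing size, the transfer of a trial to a callee, and the count in Lemma~\ref{lem:count}.

\section{Conclusions and Future Work}
\label{sec:concl}

Descending contexts, call-invariant costs, and a constant gap do not give a polynomial mistake bound for adaptive recursive functions. With optimal substructure and a known order of contexts, the worst case is $\exp\sqrt{2N\ln A\,\ln(1/\eps)}$ up to polynomial factors. The hard programs combine two ordinary features: the depth of the recursion depends on the data, and the work of a caller depends on the results it receives.

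Several questions remain. The polynomial factors in Theorem~\ref{thm:main} do not match. Theorem~\ref{thm:shallow} treats a fixed number of levels, and we have not determined the joint dependence on $N$ and a growing depth. Finally, the blockwise adaptive passes plans from callers to callees. We do not know whether the same bound can be reached by independent copies of one adaptive, one per context, as in the contextual adaptives of \cite{ABP}.

\end{document}
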